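\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\lcs}{lcs}
\newcommand{\defeq}{\coloneqq}
\newcommand{\rev}{\mathsf{R}}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{The Alphabet Threshold for Error Correction in the Duplication-Loss Model of Genome Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tandem-duplication-random-loss (TDRL) operation splits a sequence into two
subsequences and writes one after the other.
We prove that, for fixed $q$ and $t$, there exist $q$-ary codes of positive rate
correcting $t$ worst-case TDRL operations if and only if $q>2^t$.
Above this threshold there are such codes with polynomial-time encoding and decoding.
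At or below it, positive rate requires exponentially many distinct reads in the worst case.
Thus DNA words can be protected at positive rate against one operation, but not against two.
We also prove that the optimal rate tends to zero as $t\to\infty$ with $q/2^t$
bounded, although list decoding achieves every rate below $\log_2(q/2^t)$.
For permutations of length $n$ and a single operation, we obtain efficiently decodable
codes with at most $1.365n+o(n)$ bits of redundancy, whereas the Gilbert--Varshamov
argument gives about $2n$.
These results hold for mirror TDRL operations as well.
\end{abstract}

\section{Introduction}

In the tandem-duplication-random-loss (TDRL) model, a genome is duplicated and one
copy of each of its symbols is then lost \cite{chaudhuri}.
Kova\v{c}evi\'{c}, Brdar, and Crnojevi\'{c} \cite{kbc} proposed to regard these
rearrangements as noise in DNA-based data storage.
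For permutations and one operation, they found the sizes of balls and of their
largest intersections, and derived sphere-packing bounds.
Their proposal leads to a basic question: when can data be protected against this
noise at all?
One operation may displace every symbol, and over a small alphabet the symbols
cannot carry their own addresses.

We answer this question for every fixed alphabet size $q$ and every fixed number of
operations $t$.
Positive rate is achievable exactly when $q>2^t$ (Theorem~\ref{thm:main}), and it
is then achievable in polynomial time (Theorem~\ref{thm:alg}).
If $q\le 2^t$, even subexponentially many distinct reads do not suffice
(Theorem~\ref{thm:rec}).
The rates of our codes vanish as $t$ grows, and near the threshold this is
unavoidable: the optimal rate tends to zero whenever $t\to\infty$ and $q=O(2^t)$
(Theorem~\ref{thm:conv}).
In the original setting of \cite{kbc}, namely permutations and one operation, we
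improve the Gilbert--Varshamov bound by an exponential factor (Theorem~\ref{thm:perm}).
We do not determine the optimal rate when it is positive, nor the optimal redundancy
for permutations.

Earlier work describes the permutations reachable by several operations
\cite{baril,bouvel,chaudhuri}, and treats codes for duplications without loss
\cite{kovacevic,lenz}.
Two known tools give TDRL-correcting codes.
The Gilbert--Varshamov argument yields positive rate for $q>4^t$.
Deletion codes also apply, because two confusable words of length $n$ have a common
subsequence of length at least $n/(2^{t+1}-1)$.
The positive-rate codes of Bukh, Guruswami, and H{\aa}stad \cite{bgh} keep common
subsequences below any given fraction larger than $2/(q+\sqrt q)$, and so they work
when $q+\sqrt q>2^{t+2}-2$.
Neither condition covers $q=4$, $t=1$.
Moreover, no argument based only on this subsequence bound can reach $q<2^{t+1}$,
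since two of any $q+1$ words share a subsequence of length at least $n/q$.

\subsection*{Notation and Terminology}

Logarithms are to base $2$, and $[q]\defeq\{1,\ldots,q\}$.
Throughout, $q\ge2$, $t\ge1$, and $r\defeq2^t$.
A \emph{factor} of a word consists of consecutive symbols, and a \emph{run} is a
maximal constant factor.
The \emph{composition} of a word lists how often each letter occurs.
We write $u^\rev$ for the reversal of $u$, and $\lcs(u,v)$ for the length of a
longest common subsequence.
A word is a \emph{shuffle} of $w_1,\ldots,w_k$ if it can be partitioned into these
(possibly empty) subsequences.
The set of permutations of $[n]$, regarded as words, is $\Pi(n)$.

\section{TDRL Words}

A TDRL operation on $u\in[q]^n$ is specified by a pattern $b\in\{0,1\}^n$.
Its result consists of the symbols $u_i$ with $b_i=1$, followed by those with $b_i=0$,
each part in its original order.
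A \emph{descendant} of $u$ is a result of $t$ such operations, some of which may be trivial.
A code \emph{corrects $t$ operations} if no two codewords have a common descendant.
Let $A_q(n,t)$ be the largest size of such a code in $[q]^n$, and let
\[
  C(q,t)\defeq\limsup_{n\to\infty}\frac1n\log A_q(n,t).
\]

\begin{example}
Separating the letters $\mathtt{A},\mathtt{G}$ from $\mathtt{C},\mathtt{T}$, and then
$\mathtt{A},\mathtt{C}$ from $\mathtt{G},\mathtt{T}$, sorts any DNA word:
\[
  \mathtt{GATTACA}\;\longrightarrow\;\mathtt{GAAATTC}\;\longrightarrow\;\mathtt{AAACGTT}.
\]
Only the composition survives these two operations.
\myqed
\end{example}

The next lemma is the radix-sort description of TDRL operations from \cite{chaudhuri}.

\begin{lemma}
\label{lem:radix}
The descendants of $u$ are the words $w_1w_2\cdots w_r$ such that $u$ is a shuffle of
$w_1,\ldots,w_r$.
\end{lemma}
\begin{IEEEproof}
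An operation on a concatenation $v_1\cdots v_{r/2}$ partitions each $v_i$ into two
subsequences $w_i$, $w_{i+r/2}$, in an arbitrary way, and produces $w_1\cdots w_r$.
The claim follows by induction on $t$.
\end{IEEEproof}

Each word has at most $r^n$ descendants and is a descendant of at most $r^n$ words.
Greedy selection therefore gives the first of the bounds
\begin{equation}
\label{eq:basic}
  \log(q/r^2)\le C(q,t)\le\log\lceil q/r\rceil .
\end{equation}
For the second, divide the alphabet into $r$ nearly equal parts and let $w_i$ collect
the letters of the $i$th part.
This leaves at most $(n+1)^r\lceil q/r\rceil^n$ possible outputs.

\subsection{The Alphabet Threshold}

We will correct a slightly larger class of errors, which includes the mirror
operations of Section~\ref{sec:mirror}.
Call $z$ an \emph{$r$-split} of $u$ if $z$ is obtained by partitioning $u$ into $r$
subsequences, reversing some of them, and concatenating.
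The resulting $r$ factors of $z$ are its \emph{strands}.

Let $M\defeq20r^4$, and let $K$ be a positive integer.
For $j\in[K]$ put $m_j\defeq M^{K+1-j}$ and $d_j\defeq M^{2j}$, and define the
\emph{block of type $j$} by
\begin{equation}
  B_j\defeq\big(1^{rd_j}\,2^{rd_j}\cdots(r+1)^{rd_j}\big)^{m_j},
\end{equation}
where exponents denote repetition.
It has $(r+1)m_j$ runs and length $r(r+1)d_jm_j$.
Thus $B_{j+1}$ is $M$ times longer than $B_j$, but has $M$ times fewer runs.
Consequently, a block of smaller type is too short to imitate $B_j$, while a block of
larger type changes letters too rarely.

For $x\in[K]^N$ and $n\ge N|B_K|$, let
\[
  E(x)\defeq B_{x_1}B_{x_2}\cdots B_{x_N}\,1\cdots1\in[r+1]^n .
\]
We regard the final padding as a block of type $K+1$, and put $m_{K+1}\defeq1$.
Let $z$ be an $r$-split of $E(x)$.
The symbols that one block contributes to one strand form a factor of $z$, which we
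call a \emph{piece}.
It inherits the type of the block.
There are at most $r(N+1)$ pieces.

For $j\in[K]$, a \emph{$j$-end} is the last position of a run of $z$ of length at
least $d_j$.
For an interval $P$ of positions, let $\mu_j(P)$ be the number of $j$-ends in $P$
divided by $m_j$.
Note that $\mu_j$ depends only on $z$.

\begin{lemma}
\label{lem:pieces}
In every $r$-split of $E(x)$ the following hold.
\begin{enumerate}
\item[(a)] Each block of type $j\le K$ has a piece $P$ with $\mu_j(P)\ge1/r$.
\item[(b)] Each piece $P$ of type $i$ satisfies $\sum_{j\ne i}\mu_j(P)\le5r^2/M$.
If $i\le K$, then also $\mu_i(P)\le r+1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Consider one of the $m_j$ periods of the block.
For each of its $r+1$ letters, some strand receives at least $d_j$ of the $rd_j$ copies.
Some strand does so for two different letters.
The factor of that strand coming from this period then contains two constant factors
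of length at least $d_j$, with different letters.
The run containing the first of them ends before the second begins, so this factor
contains a $j$-end.
Hence the $r$ pieces of the block together contain at least $m_j$ positions that are $j$-ends.

(b) The piece has at most $(r+1)m_i$ runs, so $\mu_j(P)\le(r+1)M^{j-i}$ for $j\le i$.
For $i<j\le K$ we use the fact that $j$-ends are at least $d_j$ apart:
\[
  \mu_j(P)\le\frac{1+|B_i|/d_j}{m_j}=M^{j-K-1}+r(r+1)M^{i-j}.
\]
Summing the three geometric series gives
\[
  \sum_{j\ne i}\mu_j(P)\le\frac{2\big((r+1)+1+r(r+1)\big)}{M}\le\frac{5r^2}{M},
\]
since $r\ge2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:outer}
If $E(x)$ and $E(y)$ have a common $r$-split, then
$\max\{\lcs(x,y),\lcs(x,y^\rev)\}\ge N/(8r^3)$.
\end{lemma}
\begin{IEEEproof}
Let $z$ be the common split.
It is partitioned into pieces in two ways, which we call $x$-pieces and $y$-pieces.
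For each $k\in[N]$, take the piece of the $k$th block of $E(x)$ provided by
Lemma~\ref{lem:pieces}(a).
Select exactly $m_{x_k}/r$ of its $x_k$-ends, and give each of them mass $1/m_{x_k}$.
The total mass is $N/r$.

Call a selected position \emph{good} if its $x$-piece and its $y$-piece have the same type.
By Lemma~\ref{lem:pieces}(b), applied to the $y$-pieces, the other selected positions
have mass at most
\[
  r(N+1)\cdot\frac{5r^2}{M}\le\frac{N}{2r}.
\]
The two systems of strands cut $z$ into at most $2r-1$ intervals.
One of these intervals therefore contains good positions of mass at least $N/(4r^2)$.

To each good position in this interval associate the indices $(k,l)$ of the blocks of
$E(x)$ and $E(y)$ from which it comes.
Then $x_k=y_l$, and each of $k,l$ varies monotonically along the interval.
A given $k$ accounts for mass at most $1/r$.
A given $l$ accounts for mass at most $r+1$, because only one piece of that block
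meets the interval.
Repeatedly take a remaining position and discard all positions sharing its $k$ or its $l$.
Each step removes mass at most $r+1+1/r\le2r$.
We obtain at least $N/(8r^3)$ pairs in which both indices are strictly monotone.
They form a common subsequence of $x$ and $y$, or of $x$ and $y^\rev$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
$C(q,t)>0$ if and only if $q>2^t$.
More precisely, if $q\le r$ then $A_q(n,t)=\binom{n+q-1}{q-1}$, and if $q>r$ then
$C(q,t)\ge2^{-O(r^6\log r)}$.
\end{theorem}
\begin{IEEEproof}
If $q\le r$, then by Lemma~\ref{lem:radix} every word can be sorted.
Since the operations preserve composition, a largest code has exactly one word of each
composition.

Let $q>r$.
Put $\varepsilon=1/(8r^3)$, $K=16/\varepsilon^2$, $N=\lfloor n/|B_K|\rfloor$, and
$s=\lceil\varepsilon N\rceil$.
For a given $x\in[K]^N$, the number of words $y$ with $\lcs(x,y)\ge s$ or
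$\lcs(x,y^\rev)\ge s$ is at most
\[
  2\binom Ns^2K^{N-s}\le2K^N\Big(\frac{e^2}{\varepsilon^2K}\Big)^s\le2^{1-s}K^N .
\]
Greedy selection gives at least $2^{s-1}$ words, no two of which are related in this way.
By Lemma~\ref{lem:outer}, no two of their images under $E$ have a common $r$-split.
Hence $C(q,t)\ge\varepsilon/|B_K|$, where $|B_K|=r(r+1)M^{2K+1}$.
\end{IEEEproof}

Periodic words with widely separated run lengths appear in \cite{bukhma}, and their
concatenation with an outer deletion code is due to \cite{bgh}.
The inner words there have equal lengths.
Here the lengths are also widely separated, and all blocks receive the same mass.
This is what allows a single letter beyond $r$ to be enough.

For the DNA alphabet, a refinement of the greedy argument gives a much larger rate,
though without efficient algorithms.

\begin{theorem}
\label{thm:dna}
$0.1<C(4,1)\le1$.
\end{theorem}
\begin{IEEEproof}
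The upper bound is \eqref{eq:basic}.
Suppose that $u$ and $v$ both produce $z$, and take the lexicographically largest
patterns $b$ and $b'$ that do so.
The triple $(z,b,b')$ determines $(u,v)$.
If $b_ib_{i+1}=01$, then $u_i\ne u_{i+1}$, as otherwise these two bits could be exchanged.
Let $f(b)$ be the number of factors $01$ in $b$.
Thus $b$ prescribes $f(b)$ disjoint pairs of positions at which $z$ must have unequal letters.
For given $b,b'$, the fraction of admissible words $z$ is at most
\[
  (3/4)^{\max\{f(b),f(b')\}}\le\omega^{2f(b)+2f(b')},\qquad\omega\defeq(3/4)^{1/4}.
\]
There are $\binom{n+1}{2j+1}$ patterns with $f(b)=j$, so
$\sum_b\omega^{2f(b)}\le(1+\omega)^{n+1}/\omega$.
The confusability graph on $[4]^n$ thus has average degree $O((1+\omega)^{2n})$.
Tur\'an's theorem gives $C(4,1)\ge2-2\log(1+\omega)>0.101$.
\end{IEEEproof}

\subsection{Encoding and Decoding}

We use the following consequence of \cite[Thms.~2.4, 2.5, and 3.1]{hss}.
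For all $\varepsilon>0$ and $c\ge1$, there are $K$ and codes $\mathcal D_N\subseteq[K]^N$
of positive rate, with $N$ ranging over a geometric progression and with
polynomial-time encoding, such that:
\begin{enumerate}
\item[(i)] $\lcs(x,y)<\varepsilon N$ for distinct $x,y\in\mathcal D_N$;
\item[(ii)] given a word $\zeta$ of length at most $cN$, all $x\in\mathcal D_N$ with
$\lcs(x,\zeta)\ge\varepsilon N$ can be listed in polynomial time.
\end{enumerate}
These are list-recoverable codes from \cite{hrw}, taken with relative Hamming distance
close to $1$ and indexed by a synchronization string.
Property (ii) is their list-decoding guarantee.
For (i), the Hamming distance limits matches between equal positions, and the
self-matching property of the synchronization string limits all other matches.

\begin{theorem}
\label{thm:alg}
For fixed $t$ and $q>2^t$, there are $q$-ary codes of positive rate that correct $t$
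TDRL operations and have polynomial-time encoding and decoding.
\end{theorem}
\begin{IEEEproof}
Take the codes above with $\varepsilon=1/(8r^3)$ and $c=4r^3$.
Enlarging $K$, attach to the $i$th symbol the counter $(i-1)\bmod s$, where $s=4/\varepsilon$.
The counters form $\lceil N/s\rceil$ increasing stretches in a codeword $x$, and as
many decreasing stretches in a reversed codeword $y^\rev$.
Consecutive symbols of a common subsequence cannot stay within one stretch in both
words, so $\lcs(x,y^\rev)\le2\lceil N/s\rceil<\varepsilon N$ for large $N$.
Use the largest available $N\le n/|B_K|$, and encode by $E$.
The rate is positive, and by Lemma~\ref{lem:outer} no two codewords have a common $r$-split.

Given an $r$-split $z$ of $E(x)$, mark every $(m_j/r)$th $j$-end with the symbol $j$,
for each $j\in[K]$.
Let $\zeta$ list the marks from left to right, breaking ties arbitrarily.
Lemma~\ref{lem:pieces}(b) gives $|\zeta|\le r\cdot r(N+1)(r+2)\le cN$.
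By Lemma~\ref{lem:pieces}(a), for each $k\in[N]$ some piece of the $k$th block contains
a mark $x_k$.
At least $N/r$ of these pieces lie in one strand.
Thus $x$ appears when we apply (ii) to $\zeta$ and to $\zeta^\rev$, ignoring counters.

For each listed $y$, test whether $z$ is an $r$-split of $E(y)$.
There are $O(n^{r-1})$ choices of the strand boundaries and directions.
Each is tested by dynamic programming over the $O(n^r)$ tuples of prefixes of the strands.
Only $y=x$ passes.
\end{IEEEproof}

\subsection{The Reconstruction Problem}

In Levenshtein's reconstruction problem \cite{levenshtein}, the decoder receives several
distinct descendants of one codeword.
Recovery is guaranteed only if their number exceeds the number of descendants shared
by any two codewords.
For the full set $\Pi(n)$ and $t=1$, two permutations can share $2^{n-1}$
descendants \cite{kbc}.
For words with $q>2^t$, Theorem~\ref{thm:main} shows that one read suffices at positive rate.
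In all remaining cases exponentially many reads are needed, whatever code is used.

\begin{theorem}
\label{thm:rec}
Let $q\le2^t$ and $R>0$.
There is $c>0$ such that, for large $n$, every subset of $[q]^n$ of size at least
$2^{Rn}$ contains two words with at least $2^{cn}$ common descendants.
\end{theorem}
\begin{IEEEproof}
Choose $\beta>0$ so that at most $2^{Rn/2}$ words have fewer than $\beta n$ runs, and
discard these words.
Divide $[n]$ into $s=\lceil2\log q/R\rceil$ nearly equal intervals.
Each remaining word has at least $\beta n/s$ runs in one of them.
Record that interval, its content $w$, and the compositions of the parts before and after it.
There are at most $2^{Rn/2+o(n)}$ records, so two words have the same record.

Apply Lemma~\ref{lem:radix} to both words, sending each letter $i$ outside $w$ to
strand $i$.
Every distribution of $w$ among the strands then gives a common descendant.
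The word $w$ has $k=\lfloor\beta n/(2s)\rfloor$ disjoint factors consisting of two
different letters.
Send one symbol from each of them to the first strand, and the rest of $w$ to the second.
The $2^k$ choices give different first strands of equal length, and hence different descendants.
\end{IEEEproof}

\subsection{Rates Near the Threshold}

We now show that the upper bound in \eqref{eq:basic} is far from the truth when $q/r$
is a constant greater than $1$ and $r$ is large.
Call two words \emph{$k$-matched} if they are shuffles of the same list of at most $k$ words.
By Lemma~\ref{lem:radix}, $r$-matched words have a common descendant.
We use three immediate facts.
\begin{itemize}
\item Concatenating $k$-matched pairs gives a $k$-matched pair.
\item If $u_i,v_i$ are $k_i$-matched for $i=1,2$, then any shuffle of $u_1,u_2$ and any
shuffle of $v_1,v_2$ are $(k_1+k_2)$-matched.
\item Words with equal composition and at most $k$ distinct letters are $k$-matched.
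\end{itemize}
The first lemma below matches almost all symbols of two words with equal local statistics.
The second absorbs the symbols left over.

\begin{lemma}
\label{lem:approx}
For every integer $S\ge1$ and every $\delta\in(0,1)$, there are integers $G,D$ with the
following property.
Let $u=u_1\cdots u_L$ and $v=v_1\cdots v_L$ be words over $[G]$, where $D\mid L$ and no
letter occurs more than $S$ times in any of the (possibly empty) \emph{windows} $u_i,v_i$.
Suppose that, on each of the $D$ consecutive index intervals of length $L/D$, the
windows of $u$ and of $v$ form the same multiset.
Then $u$ and $v$ become $\delta G$-matched after deleting at most $\delta GL$ symbols from each.
\end{lemma}
\begin{IEEEproof}
Split each window into $S$ layers, the $s$th of which consists of the $s$th occurrences
of its letters.
Treating the layers separately, with $\delta/S$ in place of $\delta$, we may assume $S=1$.

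Choose $D\ge16/\delta^2$ and $g\ge3D^2/\delta$.
Given $2D$ windows, call a set of $g$ letters \emph{homogeneous} if each window contains
none of them, or all of them in increasing order, or all of them in decreasing order.
By the Erd\H{o}s--Szekeres theorem, a sequence of $(k-1)^2+1$ distinct numbers has a
monotone subsequence of length $k$.
Applying it and the pigeonhole principle once per window, we find $F=F(D,g)$ such that
any $F$ letters include a homogeneous set.
Take $G\ge4F/\delta$.

Put $m=L/D$, and index the windows in the $d$th interval as $u_{d,i}$ and $v_{d,i}$,
with $i\in\mathbb Z_m$.
Choose independent uniform shifts $\alpha_d,\beta_d\in\mathbb Z_m$.
\emph{Column} $i$ consists of the windows
\[
  U_d=u_{d,i+\alpha_d},\qquad V_d=v_{d,i+\beta_d},\qquad d\in[D].
\]
These $2D$ windows are independent, and $U_d$ has the same distribution as $V_d$.
In each column choose a list of disjoint homogeneous sets covering all but at most $F$
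letters, by a rule depending only on the multiset of its windows.

For each chosen set and each of the two orders, pair as many of its copies in the $U_d$
as possible with copies in the $V_d$.
Condition on the unordered pairs $\{U_d,V_d\}$, which determine the chosen sets.
The difference between the two numbers of copies is then a sum of at most $D$
independent uniform signs, so its expected absolute value is at most $\sqrt D$.
The expected number of unpaired symbols in a column is therefore at most $2DF+2G\sqrt D$.
Fix shifts for which their total is at most
\[
  m(2DF+2G\sqrt D)\le\delta GL,
\]
and delete these symbols.

Give the label $(j,d,d')$ to a pair formed by copies of the $j$th chosen set in $U_d$
and $V_{d'}$.
There are at most $D^2G/g$ labels, each used at most once per column.
The range $0\le i<m$ splits into at most three intervals on which neither $i+\alpha_d$
nor $i+\beta_{d'}$ wraps around.
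On each of them, the pairs with label $(j,d,d')$ form a common subsequence.
In total we have used at most $3D^2G/g\le\delta G$ subsequences.
\end{IEEEproof}

\begin{lemma}
\label{lem:absorb}
Let $W,W'$ be words over $[h]$ with equal composition, and let $Z=(1\,2\cdots h)^m$
with $m\ge2h|W|$.
Then any shuffle of $W,Z$ and any shuffle of $W',Z$ are $5$-matched.
\end{lemma}
\begin{IEEEproof}
Let $W_i,W_i'$ be obtained from $W,W'$ by erasing all letters smaller than $i$.
Displaying all occurrences of $i$, write $W_i=A_0\,i\,A_1\cdots i\,A_k$ and
$W_i'=A_0'\,i\,A_1'\cdots i\,A_k'$.
The word
\[
  Y_i=A_0A_0'\,i\,A_1A_1'\cdots i\,A_kA_k'
\]
is a shuffle of $W_i,W_{i+1}'$, and also of $W_i',W_{i+1}$.
Put $P=W_2\cdots W_h$ and $P'=W_2'\cdots W_h'$.
Then $Y=Y_1\cdots Y_h$ is a shuffle of $W,P,P'$, and also of $W',P,P'$.
Since $|Y|\le2h|W|\le m$, the word $Z$ is a shuffle of $Y$ and some word $Z'$.
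Both words in the statement are thus shuffles of $W,W',P,P',Z'$.
\end{IEEEproof}

\begin{lemma}
\label{lem:classes}
For every integer $h\ge1$ and every $\eta>0$, there is an integer $a$ such that, for
all $n$, the set $[a]^n$ can be divided into $O((n+1)2^{\eta n})$ classes in each of
which any two words are $(8a/h)$-matched.
\end{lemma}
\begin{IEEEproof}
\emph{Parameters.}
Let $S$ and $I$ be large integers, depending only on $h$ and $\eta$.
Put $L_0=1$.
For $0\le i<I$, let $\delta_i=1/(4h^4L_i)$, and take $G_i,D_i$ from
Lemma~\ref{lem:approx} for $S,\delta_i$.
Choose a multiple $L_{i+1}$ of $2hL_iD_i$ so large that
\begin{equation}
\label{eq:L}
  4^{G_i}(L_{i+1}+1)^{D_i(G_i+1)^{SG_i}}\le2^{\eta G_iL_{i+1}/(2h)} .
\end{equation}
Let $a=h\prod_iG_i$.
Fix a partition of $[a]$ into \emph{groups} of size $h$ and, for each $i$, a partition
into \emph{batches} of size $G_i$.

\emph{Choice of scale.}
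Cut $u\in[a]^n$ greedily into windows, each as long as possible subject to having at
most $a/h$ distinct letters.
Append fewer than $L_I$ empty windows so that their number $J$ is divisible by $L_I$.
A \emph{cell} is a pair (letter, window).
Every nonempty window but the last has length at least $a/h$, so the number of cells
is $aJ\le hn+O(1)$.

For each $i$, divide the windows into consecutive segments of $L_i$ windows.
Let $p_i$ be the fraction of pairs (letter, segment) in which the letter occurs.
Then $0\le p_0\le\cdots\le p_I\le1$.
Take the first $i$ with $p_{i+1}-p_i\le1/I$.
Call the segments of $L_i$ windows \emph{short}, and those of $L_{i+1}$ windows \emph{long}.

For a group $\Gamma$ and a long segment $T$, let $\Gamma_T$ be the set of letters of
$\Gamma$ occurring in $T$.
Call $(\Gamma,T)$ \emph{regular} if at least half of the short segments in $T$ contain
all of $\Gamma_T$.
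The difference $p_{i+1}-p_i$ is the fraction of pairs (letter, short segment) for which
the letter is absent from the short segment but present in the enclosing long one.
Hence at most a fraction $2h/I$ of the pairs $(\Gamma,T)$ are irregular.

\emph{Three kinds of symbols.}
Put $m=L_{i+1}/(2hL_i)$.
For each regular $(\Gamma,T)$, mark as \emph{reserved} a subsequence of $T$ consisting
of $m$ repetitions of the increasing list of $\Gamma_T$.
It exists because at least $hm$ short segments contain all of $\Gamma_T$, and we need
at most one symbol from each.
An unreserved symbol is \emph{exceptional} if its pair $(\Gamma,T)$ is irregular, or if
its letter occurs more than $S$ times in its window.
All other unreserved symbols are \emph{ordinary}.

\emph{The classes.}
The class of $u$ is determined by $J$, $i$, and the following data:
\begin{enumerate}
\item the number of exceptional symbols in each cell;
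\item for each $T$, the letters occurring in it and the groups regular in it;
\item for each $T$, each batch of size $G_i$, and each of the $D_i$ equal intervals of
windows in $T$, the multiset of these windows restricted to the ordinary symbols of the batch.
\end{enumerate}
At most $k=(1/S+2h^2/I)n+O(1)$ cells contain exceptional symbols.
Item 1 therefore has at most $\sum_{j\le k}\binom{aJ}{j}\binom nj$ values, which is
$O(2^{\eta n/2})$ when $S$ and $I$ are large enough.
By \eqref{eq:L}, items 2 and 3 together have at most
$2^{\eta aJ/(2h)}=O(2^{\eta n/2})$ values.
This gives the stated number of classes.

\emph{The matching.}
Let $u,v$ be in the same class.
It suffices to match their corresponding long segments, so fix $T$.
The exceptional symbols are $(a/h)$-matched window by window, by item 1.
Apply Lemma~\ref{lem:approx} to the ordinary symbols of each batch.
After deleting at most $\delta_iaL_{i+1}$ of them from each word, the rest are
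$\delta_ia$-matched, and $\delta_ia\le a/h$.
The deleted symbols have the same composition in the two words, by item 3.

Call a group \emph{overloaded} if more than $m/(2h)$ of the symbols deleted from $u$
belong to it.
There are at most $4h^2L_i\delta_ia=a/h^2$ such groups.
They contain at most $a/h$ letters, so their deleted symbols are $(a/h)$-matched.
The reserved symbols of each such group form one common subsequence.

In every other group, the deleted and reserved symbols together are $5$-matched.
For a regular pair this follows from item 2 and Lemma~\ref{lem:absorb} over the
alphabet $\Gamma_T$, and an irregular pair has no such symbols.
As there are $a/h$ groups, we have used at most $3a/h+5a/h$ subsequences.
\end{IEEEproof}

\begin{theorem}
\label{thm:conv}
For every fixed $\lambda\ge1$,
\[
  \lim_{t\to\infty}\ \max_{q\le\lambda2^t}C(q,t)=0 .
\]
\end{theorem}
\begin{IEEEproof}
Given $\eta>0$, take $a$ from Lemma~\ref{lem:classes} with $h=\lceil16\lambda\rceil$.
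Let $t$ be so large that $a\le\lambda r$, and let $q\le\lambda r$.
Divide $[q]$ into $\lceil q/a\rceil$ subalphabets of size at most $a$.
Classify a word by the lengths and the classes of its restrictions to them.
The lengths sum to $n$, so there are at most $2^{\eta n+o(n)}$ possibilities.
Two words classified alike are matched by at most $8(q+a)/h\le r$ subsequences, and
cannot both be codewords.
Hence $C(q,t)\le\eta$.
\end{IEEEproof}

Pigeonholing on local statistics, regularity for words \cite{app}, and random shifts
were combined in \cite{ghl} to find one long common subsequence.
The proof above needs an exact partition into common subsequences, which is the purpose
of Lemmas~\ref{lem:approx} and~\ref{lem:absorb}.

We note that Theorem~\ref{thm:conv} is specific to unique decoding.
Among $2^{Rn}$ independent uniform words, the probability that some $\ell$ have a common
descendant is at most $q^n(2^Rr/q)^{\ell n}$.
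Every rate $R<\log(q/r)$ is therefore achievable with lists of constant size.
For $q=2^{t+1}$, for instance, list decoding approaches one bit per symbol, while
$C(q,t)$ is positive and tends to zero.

\section{TDRL Permutations}

We return to the setting of \cite{kbc}.
The sphere-packing bound proved there limits a code in $\Pi(n)$ correcting one operation
to $n!/(2^n-n)$ codewords, while greedy selection gives $n!/4^n$.
Define
\[
  \gamma\defeq\sum_{i\ge1}2^{-i}\log(2^i-1)=1.3644\ldots,\qquad 2^\gamma<2.58 .
\]
Our construction rests on a form of the familiar fact that a $321$-avoiding permutation
splits at each of its fixed points.

\begin{lemma}
\label{lem:marker}
Let a word $\pi$ with distinct symbols be a shuffle of two known words $X,Y$.
Then $g$ and $\pi_g$ determine the set $\{\pi_1,\ldots,\pi_g\}$.
\end{lemma}
\begin{IEEEproof}
If $\pi_g$ is, say, the $i$th symbol of $X$, the set consists of the first $i$ symbols
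of $X$ and the first $g-i$ symbols of $Y$.
\end{IEEEproof}

\begin{theorem}
\label{thm:perm}
There are codes in $\Pi(n)$ of size at least $n!/2^{\gamma n+O(n^{2/3}\log n)}$ that
correct one TDRL operation and can be decoded in polynomial time.
\end{theorem}
\begin{IEEEproof}
Let $n$ be large, let $L$ be the power of two with $n^{1/3}\le L<2n^{1/3}$, and let
$p\in(n,2n]$ be prime.
Cut $\pi$ into blocks of length $L^2$ and a shorter remainder.
The \emph{syndrome} of $\pi$ consists of the following.
\begin{enumerate}
\item The symbols $\pi_g$ at all \emph{checkpoints} $g$, which are the multiples of $L$
and all positions of the remainder.
\item For each block without its last symbol, the rank of the middle symbol among these
$L^2-1$ symbols, and recursively the same data for the parts to its left and right.
\item The sums $\sum_{i\le g}\pi_i^e\bmod p$, for $e\in[L]$ and each block end $g$.
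\item The sum modulo $n$ of the symbols in each residue class of positions modulo $L^2$.
\end{enumerate}
Within a block, item 2 involves $L^2/2^i$ intervals of length $2^i-1$, so in total it
takes at most $2^{\gamma n}$ values.
The other items take $O(n^{2/3}\log n)$ bits.
Let the code be a largest set of permutations with a common syndrome.

Repeated use of Lemma~\ref{lem:marker} shows that a block which is a shuffle of two
known words is determined by items 1 and 2.
The same holds for the whole permutation, since the lemma first identifies the set of
symbols in each block.
The decoder tries all $n+1$ ways to cut the received word in two, and retains a
candidate with the correct syndrome.
It remains to prove uniqueness.

Suppose that $\pi,\sigma$ have the same syndrome and both produce $\rho$.
Without loss of generality $\rho=XYZ$, where $\pi$ is a shuffle of $X,YZ$ and $\sigma$
is a shuffle of $XY,Z$.
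If $Y$ is empty we are done, so assume it is not.
Let $P_g,Q_g$ be the sets of the first $g$ symbols of $\pi,\sigma$.
Let $x,y,z$ count the symbols of $X,Y,Z$ in $P_g$, and let $x',y',z'$ do so for $Q_g$.
Both triples sum to $g$.
At a checkpoint there are three cases.
\begin{itemize}
\item If $\pi_g\in X$, then $x=x'$ and $y'=0$, so $|P_g\setminus Q_g|=z'-z=y$.
\item If $\pi_g\in Z$, then $z=z'$ and $y=|Y|$, so $|P_g\setminus Q_g|=x'-x=|Y|-y'$.
\item If $\pi_g\in Y$, then $y=y'$, $z=0$, and $x'=|X|$, which forces $P_g=Q_g$.
\end{itemize}
Along a maximal sequence of consecutive checkpoints of the first kind, $z'-z=y$ is
nondecreasing.
But $z'-z$ vanishes at the next checkpoint, or at $n$ if the sequence ends there, and
it changes by at most one per position.
So it is at most $L$ throughout the sequence.
Likewise, along checkpoints of the second kind, $x'-x$ is nonincreasing and vanishes at
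the preceding checkpoint or at $0$.
Hence $|P_g\setminus Q_g|\le L$ at every checkpoint.

At a block end, the disjoint sets $P_g\setminus Q_g$ and $Q_g\setminus P_g$ have the
same size, at most $L$, and the same first $L$ power sums modulo $p$.
By Newton's identities they are equal, and thus empty.
Corresponding blocks of $\pi$ and $\sigma$ therefore contain the same symbols.
Furthermore, $z>0$ implies $y=|Y|$, and $y'>0$ implies $x'=|X|$.
So at a block end, $P_g=Q_g$ is the set of symbols of a prefix of $\rho$.
It follows that at most one block meets both $X$ and $Z$.

Every other block is a shuffle of the same two words in $\pi$ and in $\sigma$, and so
it is the same in both.
The remainders agree by item 1.
Item 4 now determines the one block left, and $\pi=\sigma$.
\end{IEEEproof}

\section{Mirror-TDRL Words and Permutations}
\label{sec:mirror}

A mirror TDRL (MTDRL) operation takes a shuffle of $w_1,w_2$ to $w_1w_2^\rev$
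\cite{baril,kbc}.
Without coding, two different permutations can have identical sets of MTDRL
descendants \cite{kbc}.
With coding, the threshold is the same as for ordinary operations.

\begin{theorem}
Theorems~\ref{thm:main}, \ref{thm:alg}, \ref{thm:rec}, \ref{thm:conv},
and~\ref{thm:perm} remain valid with MTDRL operations in place of TDRL operations.
\end{theorem}
\begin{IEEEproof}
Repeat the induction of Lemma~\ref{lem:radix}, now partitioning $v_i$ into $w_i$ and
$w_{r+1-i}$.
It shows that the descendants of $u$ are the words $w_1w_2^\rev\cdots w_{r-1}w_r^\rev$
such that $u$ is a shuffle of $w_1,\ldots,w_r$.
Thus every descendant is an $r$-split, and every partition into $r$ subsequences gives
a descendant that depends only on these subsequences and begins with $w_1$.
The proofs of the first four theorems use nothing else about the operations.

For Theorem~\ref{thm:perm}, use the same syndrome and let $XYZ$ be a common descendant.
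Here $\pi$ is a shuffle of $X,Z^\rev Y^\rev$, and $\sigma$ is a shuffle of $XY,Z^\rev$.
Suppose that $Y$ is nonempty.
Then $\pi_n$ is the last symbol of $X$ or the first of $Y$, while $\sigma_n$ is the last
symbol of $Y$ or the first of $Z$.
Since $n$ is a checkpoint, $Y$ must consist of the single symbol $\pi_n$.
In all cases, therefore, both permutations are shuffles of $XY,Z^\rev$, and items 1
and 2 of the syndrome give $\pi=\sigma$.
The decoder again tries all cuts, reversing the second part.
\end{IEEEproof}

\end{document}
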